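# Escape of posterior mass in Bayesian empirical likelihood with redescending estimating functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Empirical likelihood allows a prior to be combined with an estimating equation instead of a parametric model. When the estimating function is bounded and the population equation has a single root, the posterior is expected to be asymptotically normal. In this paper, we determine when this is so for a location parameter on the real line, a redescending function $\psi$, and symmetric, strictly unimodal errors. For every Cressie–Read likelihood, the Bernstein–von Mises theorem holds in probability for all such errors, and all proper priors continuous and positive at the truth, if and only if $x^{2/3}\psi(x)$ is nondecreasing on $(0,\infty)$ up to a constant factor. For smooth $\psi$ and smooth priors, the corresponding exponent for the expansion with $K$ correction terms is $2/(K+3)$. Suppose next that $\psi$ decays faster than every exponential and that the error density $f$ has regular tails between polynomial and exponential. Then the posterior is consistent if and only if the prior tail probability is $o(|f'|/\sqrt f)$. If, in addition, $f$ and the prior have power tails, we find the size and the limit law of the escaping mass.

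**Keywords and phrases:** Bernstein–von Mises theorem, Cressie–Read divergence, posterior inconsistency, redescending M-estimator.

## 1. Introduction

Empirical likelihood [8, 9] produces a likelihood-like function from an estimating equation alone. Its use in Bayes' formula was proposed in [7], and the exponentially tilted version was given a Bayesian derivation in [11]. Both belong to the Cressie–Read family studied in [2].

Large sample results for these posteriors commonly deal with remote parameter values by assumption. The parameter set is compact in [5] and [14]. The Bernstein–von Mises theorem of [3] assumes compactness, together with a uniform gap between the log likelihood at the truth and away from it. The expansions in [13] are local. Zhong and Ghosh [15] took a wider view. They let the posterior live on the whole natural domain of the empirical likelihood, which grows with the sample, and stated expansions of every order for smooth estimating functions that are either monotone or bounded.

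The standard bounded functions which are not monotone are the redescending functions of robust statistics, and these can have several roots. Multimodal errors can make the M-estimator inconsistent [4], and Cauchy samples produce false roots near extreme observations [10]. The work closest to ours is that of Tang and Yang [12]. They proved that several isolated population roots turn the exponentially tilted posterior into a normal mixture, and they observed that the sample equation may have many roots even if the population equation has only one.

This article asks how fast an estimating function may redescend if the expansions of [15] are to hold on the natural domain. We study scalar location with symmetric, strictly unimodal errors, where the population root is unique. The difficulty is that empirical likelihood is unchanged when the estimating function is rescaled. At a remote parameter value the bulk of the sample contributes very little to the estimating equation, and a few nearby observations can balance it. Since the peak at the truth has width $n^{-1/2}$, a remote region of small prior probability can outweigh it.

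We give three results, all in probability and for every Cressie–Read parameter. The first is a necessary and sufficient condition on $\psi$ for the expansion of order $K$ to hold for all such errors and all proper priors, under the smoothness and positivity needed to write the expansion down. Roughly, $\psi$ may not decay faster than $x^{-2/(K+3)}$. The second identifies the priors which give a consistent posterior when $\psi$ decays faster than every exponential and the errors have regular tails that are exponential or heavier. The third describes the escaping mass for such $\psi$ when the errors and the prior have power tails. For instance, with the Welsch function, $t_6$ errors and a Cauchy prior, the posterior spreads over the scale $n^{1/9}$. The bounded case of [15] therefore needs a further hypothesis. To our knowledge, these thresholds and the limit law are new. Near the truth we use the Laplace method as in [6, 15], and our contribution is the analysis of the rest of the domain.

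## 2. Basic settings

Fix a real Cressie–Read parameter $\lambda$ and an integer $K\ge0$, the order of the expansion. The estimating function is $g(x,\theta)=\psi(x-\theta)$, $\theta\in\mathbb R$.

**Assumption 1.** The function $\psi$ is odd and has a bounded continuous derivative. For some $c_0>0$, it is positive and nondecreasing on $(0,c_0]$, and nonnegative and nonincreasing on $[c_0,\infty)$. If $K\ge1$, it has bounded continuous derivatives up to order $K+3$.

**Assumption 2.** The observations $X_1,\dots,X_n$ are independent with density $f(x-\theta_0)$, where $f$ is even and strictly decreasing on $(0,\infty)$.

**Assumption 3.** The prior $\rho$ is a probability density, continuous and positive at $\theta_0$. If $K\ge1$, it has $K+1$ continuous derivatives near $\theta_0$.

Without loss of generality, $\theta_0=0$ and $\psi(c_0)=1$, so that $|\psi|\le1$. We write $X$ for a generic observation, and $c,C$ for positive constants which may change from line to line. The symbol $\asymp$ means that a ratio lies between two such constants.

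Put $g_i=g_i(\theta)=\psi(X_i-\theta)$. As in [15], the natural domain is
$$H_n=\{\theta:\min_i g_i<0<\max_i g_i\}.$$
In particular, points at which all the $g_i$ vanish are excluded. Define $\phi$ by $\phi(1)=\phi'(1)=0$, $\phi''(u)=u^{-\lambda-2}$ and $\phi(0)=\phi(0+)$. For $\theta\in H_n$, the weights $\hat w_i(\theta)$ minimize the strictly convex criterion $\sum_i\phi(nw_i)$ subject to
$$w_i\ge0,\qquad \sum_i w_i=1,\qquad \sum_i w_ig_i=0. \tag{2.1}$$
The choices $\lambda=0$ and $\lambda=-1$ give the usual and the exponentially tilted empirical likelihoods. Let $R_n(\theta)=\prod_i n\hat w_i(\theta)$ on $H_n$, and $R_n(\theta)=0$ elsewhere. The posterior $\Pi_n$ has density proportional to $R_n\rho$. For $A>0$, we write
$$T_n(A)=\int_{|\theta|>A}R_n(\theta)\rho(\theta)\,d\theta,\qquad Q_n(A)=\frac{\Pi_n(|\theta|>A)}{\Pi_n(|\theta|\le A)} .$$

Let $v(\theta)=E\psi^2(X-\theta)$ and
$$m(\theta)=E\psi(\theta-X)=\int_0^\infty\psi(u)\{f(\theta-u)-f(\theta+u)\}\,du. \tag{2.2}$$
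Then $m$ is odd, continuously differentiable, and positive on $(0,\infty)$, so zero is the only population root. If $2L_s$ is the length of the interval $\{f>s\}$, Fubini's theorem gives $m'(0)=E\psi'(X)=2\int_0^{f(0+)}\psi(L_s)\,ds>0$.

The sample quantities we need are
$$S=\sum_i g_i,\quad \bar g=S/n,\quad e_i=g_i-\bar g,\quad V=\sum_i e_i^2,\quad M=\max_i|e_i| .$$
By the uniform law of large numbers, $\bar g$, $\bar g'$ and $V/n$ converge to $-m$, $-m'$ and $v-m^2$ uniformly on compact sets. Hence, with probability tending to one, $\bar g$ has exactly one root $\tilde\theta$ in a small fixed neighborhood of zero. This root is consistent, and
$$b_n=\frac{|\bar g'(\tilde\theta)|}{\{V(\tilde\theta)/n\}^{1/2}}\ \longrightarrow\ b=\frac{m'(0)}{v(0)^{1/2}}\quad\text{in probability}.$$

We now recall the expansion of [15]. Put $\theta_y=\tilde\theta+y/(\sqrt n\,b_n)$, $\ell_n=n^{-1}\log R_n$ and $a_{jn}=\ell_n^{(j)}(\tilde\theta)/j!$. Let $\alpha_k(y)$ be the coefficient of $z^k$ in
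$$\Big\{\sum_{j=0}^K\frac{\rho^{(j)}(\tilde\theta)}{j!}\Big(\frac{zy}{b_n}\Big)^j\Big\}\exp\Big\{\sum_{j=3}^{K+2}a_{jn}\Big(\frac y{b_n}\Big)^jz^{j-2}\Big\},$$
and let $p_K(y)=e^{-y^2/2}\sum_{k=0}^K\alpha_k(y)n^{-k/2}$. If $\pi_n^*$ is the posterior density of $y$, the error of the expansion is
$$\Delta_{n,K}=\int\Big|\pi_n^*(y)-\frac{p_K(y)}{\int p_K}\Big|\,dy .$$
We say that the expansion of order $K$ *holds* if $\Delta_{n,K}=o_P(n^{-K/2})$. For $K=0$, this is the Bernstein–von Mises theorem.

## 3. Lemmas

We begin with an upper bound which is free of $\lambda$. Its first part is the usual duality inequality of empirical likelihood [9].

**Lemma 1.** *If $1+tg_i>0$ for all $i$, then $R_n(\theta)\le\prod_i(1+tg_i)^{-1}$. In particular, $R_n\le1$. Under Assumptions 1 and 2,*
$$ER_n(\theta)\le\exp\Big[-\frac n8\min\Big\{\frac{m(\theta)^2}{v(\theta)},\,2|m(\theta)|\Big\}\Big]\le e^{-nm(\theta)^2/8}. \tag{3.1}$$

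*Proof.* By (2.1), the numbers $n\hat w_i(1+tg_i)$ have arithmetic mean one, so their product is at most one. For (3.1), we may take $\theta>0$. Put $t=\min\{m/(4v),1/2\}$. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$,
$$E(1-tg_1)^{-1}\le1-tm+2t^2v\le1-tm/2 .$$
Independence gives the first inequality in (3.1). The second follows from $v\le1$ and $|m|\le1$. □

The next lemma is a deterministic form of the quadratic approximation of [2, 8]. Its constants do not depend on the scale of the $g_i$, which allows us to use it at remote values of $\theta$.

**Lemma 2.** *There are positive constants $\eta_0$, $C_0$ and $\varepsilon\le1/10$, depending only on $\lambda$, with the following properties.*

*(a) If $V>0$ and $\eta=|S|M/V\le\eta_0$, then $\theta\in H_n$ and*
$$\Big|\log R_n(\theta)+\frac{S^2}{2V}\Big|\le C_0\eta\frac{S^2}{V}.$$

*(b) If $|S|\le4\varepsilon h$ and $\max_i|g_i|\ge(1-\varepsilon)h$ for some $h>0$, then $R_n(\theta)\ge1/2$.*

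*Proof.* Let $\chi$ be the inverse of $\phi'$. On some interval $[-z_0,z_0]$ it is smooth and positive, with $\chi'\ge1/2$ and $\chi(z)=1+z+\chi_2(z)$, where $|\chi_2(z)|\le Cz^2$. We look for weights $nw_i=\chi(z_i)$ with $z_i=s+te_i$. The two equations in (2.1) become
$$s=-\frac1n\sum_i\chi_2(z_i),\qquad t=-\frac SV-\frac1V\sum_i\chi_2(z_i)e_i. \tag{3.2}$$

Consider the rectangle $|s|\le|S|/\sqrt{nV}$, $|t|\le2|S|/V$. Since $V\le nM^2$, we have $|S|/\sqrt{nV}\le\eta$. On the rectangle, therefore, $|z_i|\le3\eta$ and $\sum_i z_i^2=ns^2+t^2V\le5S^2/V$. If $3\eta\le z_0$, it follows that
$$\Big|\frac1n\sum_i\chi_2(z_i)\Big|\le5C\eta\frac{|S|}{\sqrt{nV}},\qquad \Big|\frac1V\sum_i\chi_2(z_i)e_i\Big|\le5C\eta\frac{|S|}V. \tag{3.3}$$
For small $\eta$, the right sides of (3.2) map the rectangle into itself, and Brouwer's theorem gives a solution. Its weights are positive and feasible, so $\theta\in H_n$. They satisfy the Lagrange conditions, so by convexity they are the $\hat w_i$.

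Since $\sum_i\{\chi(z_i)-1\}=0$,
$$\log R_n=\sum_i\{\log\chi(z_i)-\chi(z_i)+1\}=-\tfrac12\{1+O(\eta)\}\sum_i z_i^2 .$$
By (3.2) and (3.3), $\sum_i z_i^2=\{1+O(\eta)\}S^2/V$. This proves (a).

In (b), $V=\sum_i g_i^2-S^2/n\ge h^2/4$. Since $M\le\sqrt V$, we get $\eta\le|S|/\sqrt V\le8\varepsilon$, and (a) gives the result for small $\varepsilon$. □

We now verify that the expansion is correct on every bounded set.

**Lemma 3.** *Under Assumptions 1–3, for every $A>0$,*
$$\int\big|R_n(\theta_y)\rho(\theta_y)1\{|\theta_y|\le A\}-p_K(y)\big|\,dy=o_P(n^{-K/2}).$$

*Proof.* Choose $\delta<A$ small. With probability tending to one, we then have $V/n\ge c$, $c\le-\bar g'\le C$ and $\eta\le C|\bar g|\le\min\{\eta_0,1/(4C_0)\}$ throughout $|\theta|\le\delta$. We work on this event. Lemma 2 gives
$$\ell_n(\theta)=-\frac{\bar g^2}{2V/n}\{1+O(|\bar g|)\}\le-c(\theta-\tilde\theta)^2,\qquad|\theta|\le\delta. \tag{3.4}$$
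By (3.1), $E\int_{\delta<|\theta|\le A}R_n\rho\le e^{-cn}$. Hence the first term of the integrand has integral $O_P(e^{-c\log^2n})$ over $|y|>\log n$. The same is true of $|p_K|$ once its coefficients are known to be bounded.

Let $K=0$. By (3.4) and the mean value theorem, $n\ell_n(\theta_y)=-\frac12y^2\{1+o_P(1)\}$ uniformly on $|y|\le\log n$. Also $\rho(\theta_y)=\rho(0)+o_P(1)$ uniformly there, and the result follows.

Let $K\ge1$. The pair $(s,t)$ in the proof of Lemma 2 is bounded and solves
$$n^{-1}\sum_i\chi\{s+te_i(\theta)\}\,(1,e_i(\theta))=(1,-\bar g(\theta)).$$
The Jacobian in $(s,t)$ is at least $\frac12\operatorname{diag}(1,V/n)$ in the positive definite order. All derivatives of the two sides up to order $K+3$ are bounded by constants. The implicit function theorem shows that $s$, $t$, and hence $\ell_n$, have $K+3$ derivatives on $|\theta|<\delta$, bounded by constants free of $n$ and the data.

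By (3.4), $\ell_n(\tilde\theta)=\ell_n'(\tilde\theta)=0$ and $\ell_n''(\tilde\theta)=-b_n^2$. Thus
$$n\ell_n(\theta_y)=-\frac{y^2}2+\sum_{j=3}^{K+2}a_{jn}\Big(\frac y{b_n}\Big)^jn^{-(j-2)/2}+O\big(|y|^{K+3}n^{-(K+1)/2}\big).$$
On $|y|\le\log n$, the terms after the first tend to zero uniformly. Taylor expansion of their exponential and of $\rho$ bounds the integrand there by $Cn^{-(K+1)/2}(1+|y|)^{3K+3}e^{-y^2/2}$. □

Since $\int p_K\to\sqrt{2\pi}\rho(0)$ in probability, Lemma 3 gives
$$Q_n(A)=\frac b{\sqrt{2\pi}\,\rho(0)}\sqrt n\,T_n(A)\{1+o_P(1)\}. \tag{3.5}$$
The integral of $|p_K|$ over $|\theta_y|>A$ is exponentially small. Normalizing in Lemma 3 therefore gives also
$$\Pi_n(|\theta|>A)-o_P(n^{-K/2})\le\Delta_{n,K}\le O_P(1)\sqrt n\,T_n(A)+o_P(n^{-K/2}). \tag{3.6}$$
Thus the validity of the expansion depends only on the size of $T_n(A)$.

## 4. Main results

For $\beta>0$, we say that $\psi$ satisfies the slow descent condition $(S_\beta)$ if there is a constant $C_1\ge1$ such that
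$$x^\beta\psi(x)\le C_1L^\beta\psi(L)\qquad\text{for all }0<x\le L.$$

**Theorem 1** (Permissible Rate of Descent). *Let $\psi$ satisfy Assumption 1, and put $\beta=2/(K+3)$.*

*(a) If $(S_\beta)$ holds, then the expansion of order $K$ holds for every $f$ and $\rho$ satisfying Assumptions 2 and 3.*

*(b) If $(S_\beta)$ fails, there exist a density $f$ satisfying Assumption 2, a smooth prior which is a scale mixture of centered normal densities, and $c_*>0$, such that for all $A,N>0$,*
$$\limsup_{n\to\infty}P\{Q_n(A)>Nn^{-K/2}\}\ge c_* . \tag{4.1}$$
*For this pair the expansion of order $K$ fails. When $K=0$, the posterior is inconsistent.*

*Proof.* See Appendices A and B. □

Thus the critical exponent is $2/3$ for asymptotic normality, $1/2$ for the first correction, and $2/5$ for the second.

A rapidly decreasing $\psi$ violates every $(S_\beta)$, but it may still work for a given error density and prior. We next find the priors for which it does. In the rest of this section $K=0$.

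**Assumption 4.** As $x\to\infty$, $\psi(x)=O(e^{-kx})$ for every $k>0$. The density $f$ is continuously differentiable for large $x$, and $-f'(x)/f(x)\asymp x^{-\gamma}$ for some $\gamma\in[0,1]$.

Student densities have $\gamma=1$, and the logistic and Laplace densities have $\gamma=0$. Put $J(\theta)=|\theta|^{-2\gamma}f(\theta)$, so that $J\asymp f'^2/f$ in the tails. By (3.1) and Lemma 6 of Appendix C, there is $A_0$ such that
$$ER_n(\theta)\le e^{-cnJ(\theta)},\qquad|\theta|\ge A_0. \tag{4.2}$$

**Theorem 2** (Permissible Priors). *Under Assumptions 1–4, the following are equivalent.*

*(i) The Bernstein–von Mises theorem holds.*

*(ii) For some $A>0$, $\Pi_n(|\theta|>A)\to0$ in probability.*

*(iii) As $x\to\infty$,*
$$\int_{|\theta|>x}\rho(\theta)\,d\theta=o\Big\{\frac{|f'(x)|}{\sqrt{f(x)}}\Big\}.$$

*Proof.* For large $x$, $J(x)$ is continuous and strictly decreasing to zero. For $k\ge k_0$, define $x_k\ge A_0$ by $J(x_k)=4^{-k}$. Let $\pi_k$ be the prior probability of $\Theta_k=\{x_k<|\theta|\le x_{k+1}\}$. Summing a geometric series shows that (iii) is equivalent to $2^k\pi_k\to0$.

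By (4.2),
$$\sqrt n\,ET_n(x_{k_0})\le\sum_{k\ge k_0}(2^k\pi_k)\,\sqrt n\,2^{-k}\exp(-cn4^{-k}).$$
The factors multiplying $2^k\pi_k$ have a sum bounded in $n$, and each tends to zero. Hence (iii) implies (i), by (3.6). Also by (3.6), (i) implies (ii).

To prove that (ii) implies (iii), take $n=4^k$. We claim that $ER_n(\theta)\ge2c$ on $\Theta_k$ for some $c>0$ and all large $k$. Granting this, if $\pi_k>0$, the variable $\pi_k^{-1}\int_{\Theta_k}R_n\rho$ lies in $[0,1]$ and has mean at least $2c$. Hence $\sqrt n\,T_n(A)\ge c2^k\pi_k$ with probability at least $c$, for large $k$. By (3.5), (ii) forces $2^k\pi_k\to0$.

It suffices to verify the claim along an arbitrary sequence $\theta_k\in\Theta_k$. Note that $1/4\le nJ(\theta_k)\le1$. If $\gamma>0$, Lemma 6 shows that $nv(\theta_k)\to\infty$ and that $nm(\theta_k)^2/v(\theta_k)$ is bounded. Lemma 7 of Appendix C, applied along subsequences, gives the claim.

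If $\gamma=0$, then $1/4\le nf(\theta_k)\le1$. Put $U=X-\theta_k$, and let $I\subset(0,c_0]$ be an interval on which $\psi\ge1-\varepsilon$. By (C.1) and (C.2), there is a fixed $D>c_0$ with
$$nE\{|\psi(U)|;\,|U|>D\}\le\varepsilon/4$$
for all large $k$. By (C.1), $nf(\theta_k+u)\asymp1$ on $|u|\le D$. So, with probability bounded away from zero, exactly two observations have $|U|\le D$, one with $U\in I$ and one with $-U\in I$. Given this event, Markov's inequality shows that the other $|g_i|$ sum to at most $\varepsilon$ with probability at least $1/2$. Then $|S|\le2\varepsilon$, and Lemma 2(b) with $h=1$ gives $R_n(\theta_k)\ge1/2$. □

For power tails, we can say how much mass escapes and where it goes.

**Theorem 3** (Limit Law of the Escaping Mass). *Let Assumptions 1–4 hold. Suppose that, for positive constants $\nu,a,\kappa,\kappa_\rho$,*
$$-f'(x)\sim(\nu+1)\kappa x^{-\nu-2}\quad(x\to\infty),\qquad\rho(\theta)\sim\kappa_\rho|\theta|^{-a-1}\quad(|\theta|\to\infty).$$
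*Put $\tau_n=n^{1/(\nu+3)}$ and*
$$\Omega=\kappa(\nu+1)^2\frac{\{\int_{\mathbb R}u\psi(u)\,du\}^2}{\int_{\mathbb R}\psi(u)^2\,du},\qquad\Lambda(t)=|t|^{-a-1}\exp\Big(-\frac{\Omega}{4|t|^{\nu+3}}\Big).$$
*Then, for every $A>0$ and every Borel set $\mathcal B$, in probability,*
$$\frac{Q_n(A)}{n^{1/2-a/(\nu+3)}}\to\frac{b\,\kappa_\rho}{2\sqrt\pi\,\rho(0)}\int_{\mathbb R}\Lambda,\qquad
\Pi_n\Big(\frac\theta{\tau_n}\in\mathcal B\ \Big|\ |\theta|>A\Big)\to\frac{\int_{\mathcal B}\Lambda}{\int_{\mathbb R}\Lambda}.$$

*Proof.* By (3.1), increasing $A$ changes $T_n(A)$ by $O_P(e^{-cn})$, so we may take $A$ large. Put $\rho_n(t)=\tau_n^{a+1}\rho(\tau_nt)1\{|\tau_nt|>A\}$ and
$$\Xi_n(\mathcal B)=\int_{\mathcal B}R_n(\tau_nt)\rho_n(t)\,dt .$$
Then $\Xi_n(\mathbb R)=\tau_n^aT_n(A)$, and the conditional probability in the theorem is $\Xi_n(\mathcal B)/\Xi_n(\mathbb R)$. In view of (3.5), it is enough to prove that
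$$\Xi_n(\mathcal B)\to2^{-1/2}\kappa_\rho\int_{\mathcal B}\Lambda\quad\text{in }L^2. \tag{4.3}$$

We have $\rho_n(t)\le C|t|^{-a-1}$ and $\rho_n(t)\to\kappa_\rho|t|^{-a-1}$ for $t\ne0$. By (4.2), $ER_n(\tau_nt)\le\exp(-c|t|^{-\nu-3})$ wherever $\rho_n(t)>0$. For fixed $t\neq0$, Lemma 6 gives
$$nv(\tau_nt)\asymp\tau_n^2\to\infty,\qquad nm(\tau_nt)^2/v(\tau_nt)\to\Omega|t|^{-\nu-3}.$$
By Lemma 7 and dominated convergence, $E\Xi_n(\mathcal B)$ tends to the limit in (4.3).

Let $t,t'$ be distinct and nonzero. Every observation is at distance at least $\tau_n|t-t'|/2$ from one of $\tau_nt$ and $\tau_nt'$. Thus, for large $n$,
$$E|\psi(X-\tau_nt)\psi(X-\tau_nt')|\le\psi(\tau_n|t-t'|/2),$$
which decays faster than every power of $n$. By Lemma 7, the covariance of $R_n(\tau_nt)$ and $R_n(\tau_nt')$ tends to zero. Since $0\le R_n\le1$, its absolute value is at most $\{ER_n(\tau_nt)\,ER_n(\tau_nt')\}^{1/2}$. Dominated convergence now gives $\operatorname{var}\Xi_n(\mathcal B)\to0$. □

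**Corollary 1.** *Under the assumptions of Theorem 3, the following hold in probability. If $a>(\nu+3)/2$, the posterior is asymptotically normal. If $a=(\nu+3)/2$, it splits into a normal part at the truth and a part on the scale $\tau_n$, with positive nonrandom limiting weights. If $a<(\nu+3)/2$, the posterior law of $\theta/\tau_n$ converges weakly to the law with density proportional to $\Lambda$.*

This follows from Theorem 3 and Lemma 3. The limit law is bimodal, its density vanishes at the origin, and it does not depend on $\lambda$.

## 5. Examples

### 5.1. Polynomially decreasing functions

For $\xi>0$, let $\psi(x)$ be proportional to $x(1+x^2)^{-(1+\xi)/2}$. Assumption 1 holds for all $K$, and $(S_\beta)$ holds exactly when $\xi\le\beta$. So the expansion of order $K$ holds for all pairs $(f,\rho)$ in Theorem 1 if and only if $\xi\le2/(K+3)$.

The function $x(1+x^2)^{-5/6}$ therefore always gives asymptotic normality in this setting. The Cauchy score ($\xi=1$) and the Geman–McClure function ($\xi=3$) give inconsistent posteriors for some pairs.

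### 5.2. The biweight and Welsch functions with different priors

Let $\psi(x)$ be proportional to $x(1-x^2)^21\{|x|\le1\}$ or to $xe^{-x^2/2}$. For standard logistic or Laplace errors, Theorem 2 requires the prior tail probability to be $o(e^{-x/2})$. Every normal prior meets this requirement, and no Student prior does. For $t_\nu$ errors, a Student prior must have more than $(\nu+3)/2$ degrees of freedom.

Consider $t_6$ errors and a Cauchy prior, the pair used with the mean constraint in the simulations of [15]. Here $\nu=6$ and $a=1$. With either function above, $\Pi_n(|\theta|\le A)$ is of exact order $n^{-7/18}$ for every fixed $A$, and $\theta/n^{1/9}$ has limiting posterior density proportional to $t^{-2}\exp\{-\Omega/(4|t|^9)\}$. By the convergence of types theorem, no centering and scaling gives a normal limit.

**Remark 1.** The Welsch function is bounded and has bounded derivatives of all orders, so this example satisfies the stated assumptions of Theorem 2 and Corollary 1 of [15]. The step affected is their Lemma 5, where $\tilde\theta$ is taken to be the only maximizer and the gap obtained below the maximum depends on $n$.

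## 6. Discussion

For redescending estimating functions, a unique population root and a proper prior do not ensure consistency of the empirical likelihood posterior. In the symmetric location problem there are three safeguards. One may bound the parameter set (Lemma 3), use a slowly descending function (Theorem 1), or, under Assumption 4, use a prior with light enough tails (Theorem 2).

Our statements are in probability, whereas those of [15] are almost sure. The density in Theorem 1(b) is constructed for the purpose and may have very heavy tails, so smaller classes of errors may permit faster descent. Theorem 2 does not cover normal errors. Extensions to regression and to an unknown scale remain to be studied.

## Appendix A: The empirical likelihood under slow descent

In Appendices A and B, we write $r=1/\beta=(K+3)/2$, so that $r>1$.

**Lemma 4.** *Under Assumptions 1 and 2 and $(S_\beta)$, there are $A$ and $C$ such that $ER_n(\theta)\le Cn^{1-r}$ for all $|\theta|\ge A$ and $n\ge2$.*

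*Proof.* By symmetry, take $\theta\ge A\ge c_0$. Condition $(S_\beta)$ implies $\psi(\theta)>0$. Put $Z=\psi(\theta-X)/\psi(\theta)$ and $W=\max(-Z,0)$.

If $-\theta\le X\le0$, then $(S_\beta)$ gives $Z\ge c_1=1/(2C_1)$. This event has probability at least $1/4$ when $A$ is large. Next, $W>0$ requires $X=\theta+u$ with $u>0$. If $W>t\ge1$, monotonicity gives $u<\theta$, and then $(S_\beta)$ gives $u<\theta(C_1/t)^r$. Hence
$$P(W>t)\le\theta f(\theta)(C_1/t)^r\quad(t\ge1),\qquad EW\le P(X>\theta)+\frac{\theta f(\theta)C_1^r}{r-1}.$$
Now $\theta f(\theta)\le2P(X>\theta/2)\to0$. For large $A$ we therefore have $EW\le c_1/32$, and $P(W>t)\le t^{-r}$ for $t\ge1$.

For $t\ge1$, let $\zeta_t=\{1+Z/(2t)\}^{-1}$ if $W\le t$, and $\zeta_t=0$ otherwise. Then $\zeta_t\le2$ and
$$\zeta_t\le1+\frac Wt-\frac{c_1}{4t}1\{Z\ge c_1\}.$$
So $E\zeta_t\le1-c_2/t$, where $c_2=c_1/32$. Let $W_i$ and $\zeta_{t,i}$ be the versions computed from $X_i$. By Lemma 1, $R_n(\theta)\le\prod_i\zeta_{t,i}$ when $\max_iW_i\le t$.

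We split the sample space into the event $\max_iW_i\le1$ and the events $2^{j-1}<\max_iW_i\le2^j$, $j\ge1$. A union bound over the maximizing index gives
$$ER_n(\theta)\le e^{-c_2n}+\sum_{j\ge1}2n\,2^{-r(j-1)}\exp\{-c_2(n-1)2^{-j}\}\le Cn^{1-r}.$$
The last step holds because $\sum_j(n2^{-j})^r\exp(-cn2^{-j})$ is bounded in $n$. □

*Proof of Theorem 1(a).* On $|\theta|>A$, the functions $n^{r-1}ER_n(\theta)$ are uniformly bounded by Lemma 4, and tend to zero pointwise by (3.1). Since $\rho$ is integrable, dominated convergence gives $ET_n(A)=o(n^{-(K+1)/2})$. Now apply (3.6). □

## Appendix B: Construction of the counterexample

We first show that a small uniform contamination produces too much remote likelihood at one sample size. We then superpose such contaminations.

**Lemma 5.** *Suppose that Assumption 1 holds and $(S_\beta)$ fails. There is $c_*>0$ with the following property. Let $f_0$ be a compactly supported even density, nonincreasing on $(0,\infty)$, and let $N\ge2$ and $0<p_0\le1/2$. Then there are $p\in(0,p_0)$, $L\ge N$ and $n\ge N$ such that, for a sample from $(1-p)f_0+p(8L)^{-1}1_{[-4L,4L]}$,*
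$$P(\bar R\ge Nn^{1-r})\ge c_*,\qquad\text{where }\bar R=\frac1L\int_{2L}^{3L}R_n(\theta)\,d\theta .$$

*Proof.* Put $\sigma=1$ if $(S_1)$ fails, and $\sigma=\beta$ otherwise. For $L\ge c_0$, let $x\in[c_0,L]$ maximize $u^\sigma\psi(u)$ over $[0,L]$. Define
$$h=\psi(x),\qquad q=\frac{L^\sigma\psi(L)}{x^\sigma h},\qquad B=\max_{0\le u\le L}u\psi(u).$$
Since $(S_\sigma)$ fails, $\liminf_{L\to\infty}q=0$. We shall fix $p$ first, and then choose a large $L$ for which $q$ is small. In particular, $L\ge N$ and $f_0$ vanishes outside $[-L,L]$.

Take $\varepsilon$ from Lemma 2. Choose $\delta\in(0,1)$ such that $(1-\delta)^{-1}\le1+\varepsilon$ and $\psi\{(1-\delta)c_0\}\ge1-\varepsilon$. Then
$$|\psi(u)-h|\le\varepsilon h\qquad\text{for }u\in I=[(1-\delta)x,x]. \tag{B.1}$$
Indeed, $\psi(u)\le h(x/u)^\sigma$ by the choice of $x$, and $\psi(u)\ge\min(h,1-\varepsilon)$ by Assumption 1.

Let $\theta\in[2L,3L]$ and $U=X-\theta$. The density of $U$ equals $p/(8L)$ on $(-L,L)$. Call an observation *near* if $|U|\le x$, and *far* otherwise. It is near with probability $2d$, where $d=px/(8L)\le p/8$. Since $\psi$ is odd, and by (2.2),
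$$E\{\psi(U);|U|>x\}=-m(\theta),\qquad0\le m(\theta)\le\psi(L).$$
Moreover,
$$E\{\psi^2(U);|U|>x\}\le\psi(L)^2+\frac p{4L}\int_0^\infty\min(h,B/u)^2\,du=\psi(L)^2+\frac{phB}{2L}.$$

Given that exactly $k\le n$ specified observations are far, their contribution $F_k$ to $S$ has mean $-km(\theta)/(1-2d)$. Its variance is at most the left side of
$$n\{2\psi(L)^2+phB/L\}\le\varepsilon^2h^2/2, \tag{B.2}$$
an inequality which we verify in each case below. Under (B.2), Chebyshev's inequality gives $|F_k-EF_k|\le\varepsilon h$ with probability at least $1/2$. Since $B\ge xh$, (B.2) also gives $2nd\le1/2$, and hence $(1-2d)^n\ge1/2$.

*Case 1: $(S_1)$ fails.* Here $B=xh$ and $\psi(L)=qhx/L$. Take
$$n=\lfloor\varepsilon^2L/(4px)\rfloor\ge\lfloor\varepsilon^2/(4p)\rfloor .$$
By taking $p$ small, we make $n$ as large as we wish, whatever the value of $L$. Then $nd\ge\varepsilon^2/64$ and $nphB/L\le\varepsilon^2h^2/4$. Choose $L$ with $q\le p/2$, so that $n\psi(L)\le\varepsilon^2h/8$. Since $\psi(L)\le h$, (B.2) holds. Also $|EF_k|\le\varepsilon h$.

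Consider the event that exactly two observations are near, one with $U\in I$ and one with $-U\in I$, and that $|F_{n-2}-EF_{n-2}|\le\varepsilon h$. Its probability is at least $n(n-1)(\delta d)^2/4\ge c_3$, where $c_3>0$ depends only on $\delta$ and $\varepsilon$. On this event, (B.1) gives $|S|\le4\varepsilon h$, so $R_n(\theta)\ge1/2$ by Lemma 2(b).

Thus $E\bar R\ge c_3/2$. Since $\bar R\le1$, we get $P(\bar R\ge c_3/4)\ge c_3/4$. It remains to take $p$ so small that $n\ge N$ and $Nn^{1-r}\le c_3/4$.

*Case 2: $(S_1)$ holds, with constant $C_1$.* Fix $p<\min\{p_0,\varepsilon^2/(32C_1^2)\}$. We have $B\le C_1L\psi(L)$. The uniform component contributes a nonnegative amount to (2.2), so
$$m(\theta)\ge(1-p)\psi(4L)\ge\psi(L)/(8C_1).$$
Put $n_0=h/\psi(L)=q^{-1}(L/x)^\beta$, which is large when $q$ is small. Then $n_0\le h/m(\theta)\le8C_1n_0$ on $[2L,3L]$.

Divide the range $[n_0,8C_1n_0]$ into a fixed number of intervals whose endpoints have ratio at most $1+\varepsilon/2$. For one of them, the set $\Theta'$ of corresponding $\theta\in[2L,3L]$ has Lebesgue measure $|\Theta'|\ge c_4L$, where $c_4>0$ depends only on $\varepsilon$ and $C_1$. Let $n$ be the integer part of its left endpoint. For small $q$, we have $n\ge N$ and
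$$n_0/2\le n\le8C_1n_0,\qquad(1-\varepsilon)h\le nm(\theta)\le h\quad(\theta\in\Theta').$$
The left side of (B.2) is at most $(16C_1/n_0+8C_1^2p)h^2$, so (B.2) holds for small $q$. For small $q$ we also have $|EF_{n-1}+h|\le2\varepsilon h$ on $\Theta'$.

For $\theta\in\Theta'$, let $E_\theta$ be the event that exactly one observation is near, that it has $U\in I$, and that $|F_{n-1}-EF_{n-1}|\le\varepsilon h$. Then $P(E_\theta)\ge n\delta d/4$. On $E_\theta$, this one observation balances all the others: $|S|\le4\varepsilon h$, and so $R_n(\theta)\ge1/2$.

Let $G=\int_{\Theta'}1_{E_\theta}\,d\theta$ and $\mu=nd|\Theta'|$. Then $EG\ge\delta\mu/4$ and
$$G\le\sum_i\big|\Theta'\cap[X_i-x,X_i]\big| .$$
The summands are independent and lie in $[0,x]$, and their sum has mean $\mu$. For small $q$, we have $\mu\ge c_4npx/8\ge x$, so $EG^2\le\mu^2+x\mu\le2\mu^2$. The Paley–Zygmund inequality gives
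$$P(G\ge\delta\mu/8)\ge\frac{(EG)^2}{4EG^2}\ge\frac{\delta^2}{128}.$$
On this event $\bar R\ge G/(2L)\ge c_5pnx/L$, where $c_5=\delta c_4/128$. Since $n_0^r=q^{-r}L/x$, it follows that
$$n^{r-1}\bar R\ge c_5p\,(2q)^{-r}.$$
This exceeds $N$ when $q$ is small enough. □

*Proof of Theorem 1(b).* Let $\Delta_k(u)=k^{-1}\max(1-|u|/k,0)$ be the triangular density on $[-k,k]$, and put $f_{(0)}=\Delta_1$. At step $k\ge1$, let $\epsilon_k=2^{-k}/\max(1,n_1,\dots,n_{k-1})$. Apply Lemma 5 with
$$f_0=(1-\epsilon_k)f_{(k-1)}+\epsilon_k\Delta_k,\qquad p_0=\epsilon_k,\qquad N=4^k .$$
Call the resulting quantities $p_k,L_k,n_k$, and the contaminated density $f_{(k)}$.

Since $p_k<\epsilon_k\le2^{-k}$, the $f_{(k)}$ converge in $L^1$ to a countable mixture $f$ of centered uniform and triangular densities, in which every $\Delta_k$ has positive weight. Hence $f$ satisfies Assumption 2. The total variation distance between $f$ and $f_{(k)}$ is at most $\sum_{j>k}2\epsilon_j\le2^{1-k}/n_k$. For a sample of size $n_k$ from $f$, the event in Lemma 5 therefore has probability at least $c_*-2^{1-k}$.

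With $\varphi$ the standard normal density, take
$$\rho(\theta)=\sum_{k\ge1}2^{-k}L_k^{-1}\varphi(\theta/L_k).$$
This prior is positive, and it is infinitely differentiable because $L_k\ge1$. It is at least $2^{-k}\varphi(3)/L_k$ on $[2L_k,3L_k]$. Once $2L_k>A$, we thus have
$$\sqrt{n_k}\,T_{n_k}(A)\ge2^k\varphi(3)\,n_k^{-K/2}$$
with probability at least $c_*-2^{1-k}$. Now (3.5) gives (4.1), and (3.6) shows that the expansion fails. □

## Appendix C: The empirical likelihood under rapid descent

We first find the mean and the second moment of the estimating function at remote parameter values.

**Lemma 6.** *Under Assumptions 1, 2 and 4, as $\theta\to\infty$,*
$$m(\theta)\asymp\theta^{-\gamma}f(\theta),\qquad v(\theta)\asymp f(\theta).$$
*In particular, $m^2/v\asymp J$ and $m\ge cJ$. If $f$ is as in Theorem 3, then $m(\theta)\sim-f'(\theta)\int_{\mathbb R}u\psi(u)\,du$ and $v(\theta)\sim f(\theta)\int_{\mathbb R}\psi(u)^2\,du$.*

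*Proof.* Since $f'/f$ is bounded in the tail, for large $\theta$,
$$e^{-C|u|}\le f(\theta+u)/f(\theta)\le e^{C|u|},\qquad|u|\le\theta/2. \tag{C.1}$$
For the same reason $f(\theta)\ge ce^{-C\theta}$, and hence
$$\psi(\theta/2)=o\{\theta^{-1}f(\theta)\}. \tag{C.2}$$
The event $|X-\theta|>\theta/2$ contributes at most $\psi(\theta/2)$ in absolute value to $m$ and to $v$, which is negligible by (C.2). The remaining parts of $m$ and $v$ are
$$\int_0^{\theta/2}\psi(u)\int_{-u}^u|f'(\theta+s)|\,ds\,du,\qquad\int_{-\theta/2}^{\theta/2}\psi(u)^2f(\theta+u)\,du .$$
By (C.1) and Assumption 4, the inner integral in the first expression lies between $cue^{-Cu}\theta^{-\gamma}f(\theta)$ and $Cue^{Cu}\theta^{-\gamma}f(\theta)$. Since $(1+u)e^{Cu}\psi(u)$ is integrable on $(0,\infty)$, both orders of magnitude follow.

In the setting of Theorem 3, $f'(\theta+s)/f'(\theta)$ and $f(\theta+s)/f(\theta)$ tend to one locally uniformly in $s$. Dominated convergence gives the last assertions. □

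The last lemma shows that a remote parameter value can behave like a weakly identified one, where the likelihood is asymptotically a function of a noncentral normal variable; compare [1].

**Lemma 7.** *Let Assumptions 1 and 2 hold, and let $n\to\infty$, possibly along a subsequence. If $nv(\theta_n)\to\infty$ and $nm(\theta_n)^2/v(\theta_n)\to\omega^2<\infty$, then*
$$ER_n(\theta_n)\to2^{-1/2}e^{-\omega^2/4}.$$
*If $\theta_n'$ is a second such sequence, and $E|\psi(X-\theta_n)\psi(X-\theta_n')|=o[\{v(\theta_n)v(\theta_n')\}^{1/2}]$, then the covariance of $R_n(\theta_n)$ and $R_n(\theta_n')$ tends to zero.*

*Proof.* Put $Z_n=S/\sqrt{nv}$, evaluated at $\theta_n$. The summands of $S$ are bounded, and $\operatorname{var}S=n(v-m^2)\sim nv\to\infty$. By Lindeberg's theorem, $Z_n-EZ_n$ is asymptotically standard normal. Also $(EZ_n)^2\to\omega^2$.

Since $\operatorname{var}\sum_i g_i^2\le nv$, we have $V/(nv)\to1$ in probability. As $M\le2$, the quantity $\eta$ in Lemma 2 is $O_P\{(nv)^{-1/2}\}$. Hence
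$$R_n(\theta_n)=e^{-Z_n^2/2}+o_P(1).$$
The first assertion follows from $0\le R_n\le1$ and the identity $Ee^{-(Z+\omega)^2/2}=2^{-1/2}e^{-\omega^2/4}$ for a standard normal $Z$.

Define $Z_n'$ in the same way at $\theta_n'$. Under the additional condition, $\operatorname{cov}(Z_n,Z_n')\to0$. The bivariate Lindeberg theorem makes $Z_n$ and $Z_n'$ asymptotically independent, and the second assertion follows from the boundedness of $R_n$. □
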